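# Training the Learnable Matrix Inverse: A Counterexample and a Short Proof of the Corrected Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

LD-Minv is a network of $K$ matrix-polynomial layers of order $L$ that approximates the pseudo-inverse. The main theorem of the paper that introduced it asserts that gradient descent (GD) brings the training loss below any $\epsilon$ in $\mathcal O(\ln(1/\epsilon))$ steps. That theorem cannot be proved as stated, because it is false: for one $5\times5$ diagonal matrix, the loss exceeds $10^{-7}/K$ at every choice of coefficients. We prove its conclusion under one added condition, namely that the fixed iteration used as a warm start has $\log_L\ln(1/\epsilon)+\mathcal O(1)$ layers. This number is necessary up to an additive constant. The proof consists of one gradient estimate and one induction. It is deterministic, and its step count does not depend on the data size. With a sufficiently deep warm start, the same estimate also gives the generalization bound claimed for LD-Minv.

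## 1 Introduction

Polynomial iterations for the matrix inverse go back to Schulz (1933). They use only matrix products, so they can be unrolled into differentiable networks with trainable coefficients. The paper *Fast and Differentiable Matrix Inverse and Its Extension to SVD* (Anonymous, n.d.), which we call FDMI, does this and names the network LD-Minv. Its main theorem says that the training loss tends to zero at a linear rate. The argument combines perturbation bounds, a Hessian estimate, random re-weighting, a Bernstein inequality, a net argument and a bound on the length of the training path. This prompts a question.

*How much of this theorem is true, and how little is needed to prove it?*

We know of no later proof or correction. The closest training guarantee we know is that of Shah et al. (2023). It treats unfolded ISTA and ADMM through a Polyak–Łojasiewicz condition and limits the number of training samples. For Newton–Schulz type iterations, Amsel et al. (2025) and Grishina et al. (2025) choose coefficients by minimax approximation, and Yang et al. (2026) fit them to the spectrum at each iteration. Their convergence results concern depth rather than training time.

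Our answer rests on two observations. First, the loss charges every layer, and the first layer has only $L$ parameters with which to fit all the singular values. Second, when the residuals are small, the gradient with respect to a layer's constant coefficient is nearly a multiple of that coefficient's error, while all other gradients are quadratically small. GD therefore contracts the errors in the constant coefficients and hardly moves the rest.

Several ingredients are borrowed. The reduction to singular values and the contractivity of the layers appear in FDMI (Sec. E.1), and we prove both again. Lower bounds for residual polynomials by Lagrange interpolation are standard for GMRES (Liesen & Tichý, 2004). Maximum-norm contraction through diagonal dominance is classical (Bertsekas & Tsitsiklis, 1989). Bounding parameter drift by a geometric series is familiar from Du et al. (2019).

Our contributions are as follows.

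- We disprove the convergence theorem of FDMI (Theorem 1). It remains false if the error is measured from the infimum of the loss (Proposition 1).
- We give a short proof that the loss decays geometrically down to the accuracy of the warm start (Theorem 2). This recovers the claimed step size and step count with an essentially optimal warm-start depth (Corollary 1).
- In the corrected setting, we obtain the generalization bound of FDMI without covering numbers (Corollary 2).

## 2 Differentiable Matrix Inverse

This section recalls the model of FDMI. Throughout, $L\ge4$.

### 2.1 Fixed Differentiable Matrix Inverse

For a nonzero matrix $\mathbf A$, choose $c>\frac12\|\mathbf A\|^2$. The fixed iteration, D-Minv, starts at $\mathbf A^\top/c$ and repeats

$$\mathbf X\mapsto \mathbf X\sum_{l=0}^{L-1}(\mathbf I-\mathbf A\mathbf X)^l.$$

Its output after $m\ge0$ steps is the *warm start* $\mathbf X_0$. Each positive singular value $a$ of $\mathbf A$ has an *initial residual*

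$$x=(1-a^2/c)^{L^m}\in(-1,1).\tag{1}$$

### 2.2 Learnable Differentiable Matrix Inverse

LD-Minv applies $K$ further layers with real coefficients $\mathbf C=(C_{k,l})$:

$$\mathbf X_k=\mathbf X_{k-1}\sum_{l=0}^{L-1}C_{k,l}(\mathbf I-\mathbf A\mathbf X_{k-1})^l,\qquad k=1,\dots,K.\tag{2}$$

The all-ones choice $\mathbf C=\mathbf 1$ continues the fixed iteration.

### 2.3 Training Settings

For training matrices $\mathbf A_1,\dots,\mathbf A_n$, the loss (FDMI, Eq. (4)) is

$$\mathcal L_n(\mathbf C)=\frac1n\sum_{i=1}^n\ell(\mathbf C,\mathbf A_i),\qquad \ell(\mathbf C,\mathbf A)=\frac1{2K}\sum_{k=1}^K\|\mathbf A\mathbf X_k\mathbf A-\mathbf A\|_F^2.\tag{3}$$

Algorithm 1 of FDMI runs

$$\mathbf C^{(t+1)}=\mathbf C^{(t)}-\eta\nabla\mathcal L_n(\mathbf C^{(t)}),\qquad \|\mathbf C^{(0)}-\mathbf 1\|_\infty\le\delta,\tag{4}$$

where $\delta=\mathcal O(K^{-\alpha})$ and $\alpha>1/4$. As in the proof given there (end of Sec. E.2), we take $\delta\le1/16$. The algorithm allows either no warm start or one of unspecified depth $m$. That proof also assumes that all initial residuals are at most $1/2$ in absolute value.

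## 3 Main Results

All proofs are in Appendix B. They use no result of FDMI.

### 3.1 Convergence Rate of GD

We keep the assumption that FDMI makes on the data.

**Assumption 1** (Bounded Singular Values). *Each $\mathbf A_i$ has exactly $d$ positive singular values $a_{i1},\dots,a_{id}$, counted with multiplicity. They lie in $[b,1]$, where $b>0$.*

Write $c_i$ for the scale used with $\mathbf A_i$, and $x_{ij}$ for the initial residual of $a_{ij}$.

**The claim (FDMI, Theorem 1).** Let Assumption 1 hold with matrices of full rank, and let $\epsilon>0$, $K=\Omega(db^2)$ and $\eta=\Theta(1/(dL))$. Then, with probability at least $1-\exp(-\mathcal O(K/b^2))$,

$$\mathcal L_n(\mathbf C^{(T)})<\epsilon\qquad\text{for}\qquad T=\Theta\big(dLKn\,b^{-2}\ln(1/\epsilon)\big).\tag{5}$$

The probability refers to auxiliary random weights. For the loss (3) these weights are signs, which do not change its value. Our first result shows that no training method can achieve (5) for all $\epsilon$.

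**Theorem 1** (Loss Floor). *Let Assumption 1 hold. Suppose that $L+1$ of the numbers $|1-a_{ij}^2/c_i|$ have pairwise distances at least $\Delta>0$. Then, for every $K$, $m$ and $\mathbf C$,*

$$\mathcal L_n(\mathbf C)\ \ge\ \frac{b^2\,\Delta^{2L^{m+1}}}{2^{2L+1}(L+1)\,nK}.$$

Such a $\Delta$ exists, whatever the scales, as soon as one training matrix has $2L+1$ distinct positive singular values.

**Example.** Take $L=4$, $n=1$, $m=0$, $c_1=1$ and

$$\mathbf A_1=\operatorname{diag}\big(1,\sqrt{0.9},\sqrt{0.8},\sqrt{0.7},\sqrt{0.6}\big).$$

The initial residuals are $0,0.1,\dots,0.4$, so the data meet every assumption of FDMI. Appendix B.2 shows that $\mathcal L_n(\mathbf C)>10^{-7}/K$ for all $\mathbf C$. The claim therefore fails for every $K$. It still fails if $K$ grows like a power of $\ln(1/\epsilon)$.

Geometric decay does hold, down to a level set by the warm start. Define the effective step size

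$$\gamma=\frac{\eta s}{K},\qquad\text{where}\quad s=\frac1n\sum_{i=1}^n\|\mathbf A_i\|_F^2\in[db^2,d].$$

**Theorem 2** (Convergence Rate). *Let Assumption 1 hold, let $0<\gamma\le1$ and $\delta\le1/16$, and suppose that all $|x_{ij}|\le\rho\le1/16$. Put*

$$r_t=\max\{\delta(1-\gamma/4)^t,\ \rho\}.$$

*Then, for every $t\ge0$ with $256\,\gamma t\rho^2\le1$, the iterates (4) satisfy*

$$\mathcal L_n(\mathbf C^{(t)})\le\tfrac45\,d\,r_t^2.$$

*The same bound holds for $\ell(\mathbf C^{(t)},\mathbf A)$ whenever $\|\mathbf A\|_F^2\le d$ and the initial residuals of $\mathbf A$ lie in $[-\rho,\rho]$.*

**Corollary 1** (The Corrected Claim). *Let Assumption 1 hold, and let $\delta\le1/16$, $0<\epsilon\le1/2$ and $0<\eta\le K/d$. Let $T$ be any integer with*

$$T\ge T_0:=\frac{2K}{\eta db^2}\ln\frac d\epsilon.$$

*Then $\mathcal L_n(\mathbf C^{(T)})<\epsilon$, provided that the warm start satisfies*

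$$\max_{i,j}x_{ij}^2\le\min\Big\{\frac\epsilon d,\ \frac1{256T}\Big\}.\tag{6}$$

*For any scales, (6) holds for all large $m$. For $c_i=1$, it holds once*

$$m\ge\log_L\Big(\frac1{2b^2}\ln\max\{d/\epsilon,\ 256T\}\Big).$$

**Remark 1.** The step size $\eta=1/(dL)$ is allowed for every $K$. It gives $T_0=2LKb^{-2}\ln(d/\epsilon)$, which is at most $2dLKb^{-2}\ln(1/\epsilon)$. So (5) holds under (6), with probability one and without the hypothesis $K=\Omega(db^2)$. The factor $n$ can be dropped, and the factor $d$ can be moved inside the logarithm.

**Remark 2.** The added condition is essentially necessary. Fix $K$, $L$, and data and scales as in Theorem 1, and let $\epsilon\to0$. Theorem 1 shows that a loss below $\epsilon$ requires $m\ge\log_L\ln(1/\epsilon)-\mathcal O(1)$. Corollary 1 achieves it with $m=\log_L\ln(1/\epsilon)+\mathcal O(1)$. Under (6), the untrained choice $\mathbf C=\mathbf 1$ also has loss below $\epsilon$. The corrected claim thus says that GD removes the initialization error. It does not say that learning outperforms the fixed iteration.

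**Remark 3.** One could instead fix $m$ and let $K$ depend on $\epsilon$. Theorem 1 then forces $K=\Omega(1/\epsilon)$, and a depth polynomial in $1/\epsilon$ makes training unnecessary. Indeed, if all $|x_{ij}|\le1/2$, then $\mathcal L_n(\mathbf C^{(0)})\le d(16\delta^2+1/K)$ (Appendix B.4).

A last possibility is to read (5) as a bound on $\mathcal L_n-\inf\mathcal L_n$. This also fails, because GD can need order $1/\epsilon$ steps.

**Proposition 1** (Stalling). *Fix $K$, $L$, $0<\delta\le1/16$ and $0<\eta\le K/2$. For each $0<\epsilon\le\delta^4/(128K)$ there is an instance with $n=1$, $d=2$, $b=1/2$, $m=0$ and $\|\mathbf C^{(0)}-\mathbf 1\|_\infty=\delta$ such that $\inf\mathcal L_n=0$, but*

$$\mathcal L_n(\mathbf C^{(t)})\ge\epsilon\qquad\text{for all }t\le\frac{\delta^3}{4096\,\eta\,\epsilon}.$$

### 3.2 Generalization

Theorem 2 bounds the loss of unseen matrices as well as training matrices. Taking expectations and using $r_t\le\delta$ gives the following.

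**Corollary 2** (Generalization Bound). *In the setting of Theorem 2, let $\rho\le\delta$. Suppose that $\mathbf A\sim\mathcal P$ almost surely satisfies Assumption 1 and has initial residuals in $[-\rho,\rho]$. Then, for every $t$ covered by that theorem,*

$$\mathbb E_{\mathbf A\sim\mathcal P}\,\ell(\mathbf C^{(t)},\mathbf A)\le d\delta^2.$$

**Remark 4.** Theorem 2 of FDMI assumes $\alpha\ge1$ and $K^{2\alpha-1/2}=\Omega(\sqrt n)$. It bounds the expected loss by the training loss, plus a confidence term, plus $\widetilde{\mathcal O}(\min\{d^3L/K^{\alpha/2},\sqrt{d^3K/n}\})$. Under those assumptions,

$$d\delta^2=\mathcal O(dK^{-2\alpha})=\mathcal O\big(\min\{d/K^{\alpha/2},\ d/\sqrt{nK}\}\big).$$

Hence that bound holds for all $t\le T$ once $\rho\le\min\{\delta,1/(16\sqrt T)\}$. We make no claim about it for shallower warm starts.

## 4 Conclusion

At fixed depth and warm start, the training loss of LD-Minv generally has a positive floor, which comes from its first layer. The claimed linear rate becomes true with a warm start of doubly logarithmic depth, and this depth cannot be reduced by more than a constant. In that setting the rate follows from a maximum-norm contraction of one coefficient per layer.

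## References

Noah Amsel, David Persson, Christopher Musco, and Robert M. Gower. The Polar Express: Optimal matrix sign methods and their application to the Muon algorithm. *arXiv:2505.16932*, 2025.

Anonymous. Fast and differentiable matrix inverse and its extension to SVD. Manuscript submitted for double-blind review, n.d.

Dimitri P. Bertsekas and John N. Tsitsiklis. *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall, 1989.

Simon S. Du, Xiyu Zhai, Barnabás Póczos, and Aarti Singh. Gradient descent provably optimizes over-parameterized neural networks. In *International Conference on Learning Representations*, 2019.

Ekaterina Grishina, Matvey Smirnov, and Maxim Rakhuba. Accelerating Newton-Schulz iteration for orthogonalization via Chebyshev-type polynomials. *arXiv:2506.10935*, 2025.

Jörg Liesen and Petr Tichý. The worst-case GMRES for normal matrices. *BIT Numerical Mathematics*, 44(1):79–98, 2004.

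Günther Schulz. Iterative Berechnung der reziproken Matrix. *Zeitschrift für Angewandte Mathematik und Mechanik*, 13:57–59, 1933.

Shaik Basheeruddin Shah, Pradyumna Pradhan, Wei Pu, Ramunaidu Randhi, Miguel R. D. Rodrigues, and Yonina C. Eldar. Optimization guarantees of unfolded ISTA and ADMM networks with smooth soft-thresholding. *arXiv:2309.06195*, 2023.

Shenghao Yang, Zhichao Wang, Oleg Balabanov, N. Benjamin Erichson, and Michael W. Mahoney. PRISM: Distribution-free adaptive computation of matrix functions for accelerating neural network training. *arXiv:2601.22137*, 2026.

## Appendix

## A Notation

The norms $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are the spectral, Frobenius and entrywise maximum norms. We write $\theta=\mathbf C-\mathbf 1$ and $\partial_{k,l}=\partial/\partial\theta_{k,l}$. The *residual polynomial* of layer $k$ is

$$g_k(y)=1-(1-y)\sum_{l=0}^{L-1}C_{k,l}\,y^l=y^L-(1-y)\sum_{l=0}^{L-1}\theta_{k,l}\,y^l.\tag{7}$$

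As the coefficients vary, $g_k$ ranges over all polynomials of degree at most $L$ with $g_k(1)=1$. Note that $g_k(0)=-\theta_{k,0}$.

## B Omitted Proofs for Section 3

### B.1 General Analysis

Let $\mathbf A=\mathbf U\boldsymbol\Sigma\mathbf V^\top$ be a compact SVD. Suppose that $\mathbf X=\mathbf V\boldsymbol\Sigma^{-1}(\mathbf I-\mathbf D)\mathbf U^\top$ with $\mathbf D$ diagonal. Then

$$\mathbf U^\top(\mathbf I-\mathbf A\mathbf X)=\mathbf D\mathbf U^\top,\qquad \mathbf A\mathbf X\mathbf A-\mathbf A=-\mathbf U\mathbf D\boldsymbol\Sigma\mathbf V^\top.$$

By the first identity, layer $k$ preserves this form and replaces $\mathbf D$ by $g_k(\mathbf D)$. A fixed layer replaces $\mathbf D$ by $\mathbf D^L$. The matrix $\mathbf A^\top/c$ has this form with $\mathbf D=\mathbf I-\boldsymbol\Sigma^2/c$, so for $\mathbf X_0$ the diagonal of $\mathbf D$ consists of the initial residuals (1).

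For a scalar $x$, define

$$e_0=x,\qquad e_k=g_k(e_{k-1}),\qquad F(\theta,x)=\frac12\sum_{k=1}^Ke_k^2.$$

If $\mathbf A$ has positive singular values $a_j$ with initial residuals $x_j$, the second identity gives

$$\ell(\mathbf C,\mathbf A)=\frac1K\sum_ja_j^2F(\theta,x_j).\tag{8}$$

The weights $w_{ij}=a_{ij}^2/(ns)$ are positive and sum to one, and GD becomes

$$\theta^{(t+1)}=\theta^{(t)}-\gamma\sum_{i,j}w_{ij}\nabla_\theta F(\theta^{(t)},x_{ij}).\tag{9}$$

### B.2 Proof of Theorem 1: Loss Floor

Let $z_0,\dots,z_L\in(-1,1)$ be the initial residuals belonging to the $L+1$ separated numbers, and put $N=L^m$. Since $(y+\Delta)^N-y^N\ge\Delta^N$ for $y\ge0$, we have $|z_p-z_q|\ge\big||z_p|-|z_q|\big|\ge\Delta^N$ for $p\ne q$. Lagrange interpolation gives

$$1=g_1(1)=\sum_{p=0}^Lg_1(z_p)\prod_{q\ne p}\frac{1-z_q}{z_p-z_q}.$$

Each product is at most $(2/\Delta^N)^L$ in absolute value. By Cauchy–Schwarz,

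$$\sum_pg_1(z_p)^2\ge\frac{\Delta^{2NL}}{4^L(L+1)}.$$

Keeping only the first layer in (8) gives $\mathcal L_n\ge\frac{b^2}{2nK}\sum_pg_1(z_p)^2$, which proves the theorem. $\square$

In the Example, the interpolation identity reads

$$1=126\,g_1(0)-560\,g_1(0.1)+945\,g_1(0.2)-720\,g_1(0.3)+210\,g_1(0.4).$$

The squares of these coefficients sum to less than $2\cdot10^6$, and $b^2=0.6$. Hence $\mathcal L_n\ge0.6/(4\cdot10^6K)>10^{-7}/K$.

### B.3 Proof of Theorem 2: Convergence Rate

**Lemma 1** (Gradient Estimate). *Let $0\le r\le1/16$ and $|x|\le r$. Suppose that $|\theta_{k,0}|\le r$ and $|\theta_{k,l}|\le3/32$ for all $k$ and all $l\ge1$. Then, for all $k$ and all $l\ge1$,*

$$|e_k|\le\tfrac54r,\qquad|\partial_{k,0}F-\theta_{k,0}|\le\tfrac34r,\qquad|\partial_{k,l}F|\le\tfrac{13}6r^2.$$

*Proof.* With $\theta_{k,L}:=0$, (7) expands to

$$g_k(y)=-\theta_{k,0}+\sum_{l=1}^L(\theta_{k,l-1}-\theta_{k,l})y^l+y^L.$$

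So for $|y|\le1/12$,

$$|g_k'(y)|\le\frac5{32}+\frac3{16}\sum_{l\ge2}\frac l{12^{l-1}}+\frac L{12^{L-1}}\le\frac5{32}+\frac3{16}\cdot\frac{23}{121}+\frac1{432}<\frac15.$$

Note that $\frac54r<\frac1{12}$. If $|e_{k-1}|\le\frac54r$, then

$$|e_k+\theta_{k,0}|=|g_k(e_{k-1})-g_k(0)|\le\tfrac14r,$$

and therefore $|e_k|\le\frac54r$. By induction, both bounds hold for every $k$.

The chain rule gives

$$\partial_{k,l}F=-(1-e_{k-1})\,e_{k-1}^l\,\lambda_k,\qquad\lambda_K=e_K,\qquad\lambda_k=e_k+g_{k+1}'(e_k)\lambda_{k+1}.\tag{10}$$

Backward induction yields $|\lambda_k|\le\frac{25}{16}r$ and $|\lambda_k-e_k|\le\frac5{16}r$. For $l=0$ it follows that

$$|\partial_{k,0}F-\theta_{k,0}|=\big|e_{k-1}\lambda_k-(\lambda_k-e_k)-(e_k+\theta_{k,0})\big|\le\Big(\frac{25}{192}+\frac5{16}+\frac14\Big)r\le\frac34r.$$

For $l\ge1$, we get $|\partial_{k,l}F|\le\frac{13}{12}\cdot\frac54r\cdot\frac{25}{16}r\le\frac{13}6r^2$. $\square$

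*Proof of Theorem 2.* We show by induction on $t$, within the stated range, that for all $k$ and all $l\ge1$,

$$|\theta^{(t)}_{k,0}|\le r_t,\qquad|\theta^{(t)}_{k,l}-\theta^{(0)}_{k,l}|\le\frac{13}6\gamma\sum_{\tau<t}r_\tau^2.\tag{11}$$

This is clear for $t=0$. Suppose it holds at time $t$. We have $r_\tau^2\le\delta^2(1-\gamma/4)^{2\tau}+\rho^2$ and, because $\gamma\le1$, also $\sum_{\tau\ge0}(1-\gamma/4)^{2\tau}\le16/(7\gamma)$. Therefore

$$|\theta^{(t)}_{k,l}-\theta^{(0)}_{k,l}|\le5\delta^2+3\gamma t\rho^2\le\frac1{32}\qquad(l\ge1).\tag{12}$$

Thus $|\theta^{(t)}_{k,l}|\le3/32$, and Lemma 1 applies at $\theta^{(t)}$ with $r=r_t$ for every $|x|\le\rho$. Averaging its estimates in (9) gives

$$|\theta^{(t+1)}_{k,0}|\le(1-\gamma)r_t+\tfrac34\gamma r_t\le r_{t+1},\qquad|\theta^{(t+1)}_{k,l}-\theta^{(t)}_{k,l}|\le\tfrac{13}6\gamma r_t^2.$$

This proves (11) at time $t+1$.

At every time in the range, Lemma 1 also gives $|e_k|\le\frac54r_t$ for all $|x|\le\rho$. By (8), $\ell(\mathbf C^{(t)},\mathbf A)\le\frac{25}{32}\|\mathbf A\|_F^2r_t^2\le\frac45dr_t^2$. Averaging over the training set gives the bound on $\mathcal L_n$. $\square$

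### B.4 Proofs of Corollary 1 and Remark 3

*Proof of Corollary 1.* We have $\eta db^2/K\le\gamma\le1$. Let $\rho=\max_{i,j}|x_{ij}|$. Since $T\ge1$, condition (6) gives $\rho\le1/16$ and $256\gamma T\rho^2\le1$. Also

$$r_T^2\le\max\{e^{-\gamma T/2},\rho^2\}\le\epsilon/d.$$

Theorem 2 now gives $\mathcal L_n(\mathbf C^{(T)})\le\frac45\epsilon$. The statements about $m$ follow from (1), which for $c_i=1$ gives $\rho^2\le\exp(-2b^2L^m)$. $\square$

*Proof of the bound in Remark 3.* At initialization, (7) gives $|g_k(y)|\le|y|/8+3\delta$ for $|y|\le1/2$. By induction, $|e_k|\le\frac128^{-k}+4\delta\le\frac12$ for $k\ge1$. Hence $F\le\sum_k(\frac1464^{-k}+16\delta^2)\le1+16K\delta^2$, and (8) gives the bound. $\square$

### B.5 Proof of Proposition 1: Stalling

Put $\rho=\sqrt{128K\epsilon}/\delta$, so that $\rho\le\delta$. Take $\mathbf A_1=\operatorname{diag}(1,\sqrt{1-\rho})$ and $c_1=1$. The initial residuals are $0$ and $\rho$, and $\gamma\le2\eta/K\le1$. Zero loss is attained by $g_1(y)=y^{L-1}(y-\rho)/(1-\rho)$ and $g_k(y)=y^L$ for $k\ge2$.

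Start GD at $\theta_{1,1}=\delta$, with all other entries zero. If $t\le\delta^3/(4096\eta\epsilon)$, then $\gamma t\rho^2\le\delta/16\le1/256$. So (12) applies and bounds the drift by $5\delta^2+3\delta/16\le\delta/2$. At time $t$ we therefore have $\theta_{1,1}\ge\delta/2$ and $|\theta_{1,l}|\le\delta/2$ for $l\ge2$. By (7),

$$(1-\rho)g_1(0)-g_1(\rho)=(1-\rho)\sum_{l\ge1}\theta_{1,l}\rho^l-\rho^L\ge\delta\rho\Big(\frac12-\rho\Big)-\rho^L\ge\frac{\delta\rho}4.$$

Hence $g_1(0)^2+g_1(\rho)^2\ge\delta^2\rho^2/32$. Both squared singular values exceed $1/2$, so (8) gives $\mathcal L_n(\mathbf C^{(t)})\ge\delta^2\rho^2/(128K)=\epsilon$. $\square$

**Remark 5.** The same matrix locates the error in FDMI. Claim 1 there asserts that, with high probability, $\|\nabla\mathcal L_n\|_F^2\ge\frac{2b^2}{3nK}\mathcal L_n$ at the iterates. Its derivation treats the random weights as independent of a vector that contains those same weights. To see the inequality fail, initialize at $\theta_{1,1}=\delta$ and $\theta_{1,0}=-\delta\rho/2$, with all other entries zero, and let $\rho\to0$. The two first-layer residuals are $\pm\delta\rho/2+\mathcal O(\rho^2)$, and all later residuals are $\mathcal O(\rho^L)$. The first-order terms in (10) cancel when summed over the two singular values. Thus $\|\nabla\mathcal L_n\|_F^2=\mathcal O(\rho^4)$, whereas $\mathcal L_n=\Theta(\rho^2)$.
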